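# On ERA ranking representability: a corrected criterion with a short proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pairwise bipartite ranking; Expected ranking accuracy; Reciprocal relation; Dice transitivity; Independent random variables

**Abstract.** The main theorem of Waegeman and De Baets (2011) states that three bipartite ranking functions can be replaced by a single one with the same expected ranking accuracies (ERA) if and only if these accuracies are ERA-transitive. We show that both implications are false as stated, and we prove a corrected theorem. The weaker condition of dice transitivity is necessary for all class distributions, and it is sufficient when the distributions are atomless and mutually singular. Neither hypothesis can be omitted. The probabilistic content of the corrected theorem is a classical result of Trybuła, and our contribution is a short proof. Necessity follows from sampling every class twice and applying one union bound. Sufficiency follows from an explicit ranking function with at most seven values.

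## 1. Introduction

A one-versus-one classifier fits a separate ranking function to every pair of classes, whereas an ordinal regression model uses one function for all of them. It is natural to ask when the second kind of model can reproduce the pairwise performance of the first. Waegeman and De Baets call this property ERA ranking representability. Their main theorem [12, Proposition 5.2] makes the following claim for three independent random vectors.

> (∗) A triplet of bipartite ranking functions is ERA ranking representable exactly when its expected ranking accuracies are ERA-transitive.

Writing $Q_{kl}$ for the accuracy on classes $k$ and $l$, ERA transitivity demands that $Q_{jl}\ge Q_{jk}Q_{kl}$ whenever $Q_{jk}+Q_{kl}>1$.

Statement (∗) cannot be proved, because it is false. Consider seven objects with the following labels.

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
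| class | $\mathcal C_2$ | $\mathcal C_3$ | $\mathcal C_3$ | $\mathcal C_1$ | $\mathcal C_2$ | $\mathcal C_2$ | $\mathcal C_3$ |

Let each class be uniformly distributed on its objects, and use $f(x)=x$ for all three pairs. This triplet is representable by construction. Counting correctly ordered couples gives

$$Q_{12}=\tfrac23,\qquad Q_{23}=\tfrac59,\qquad Q_{13}=\tfrac13. \tag{1}$$

Here $Q_{12}+Q_{23}>1$, but $Q_{12}Q_{23}=10/27>Q_{13}$. So ERA transitivity is not necessary. Example 3.4 will show that it is not sufficient either, and that no condition on $Q$ alone characterizes representability for all distributions.

In place of (∗), we prove the following.

1. For arbitrary class distributions, representability implies dice transitivity.
2. For atomless and mutually singular class distributions, dice transitivity implies representability. In particular, ERA transitivity does.

The inequalities involved have a long history. Trybuła [10] and, independently, Suck [9] determined all triples of pairwise winning probabilities of three independent random variables. Their result is restated in [11, Lemmas 2.3 and 2.4] and applied to the area under the ROC curve (AUC) in [6]. De Schuymer et al. obtained the same condition under the name dice transitivity, first for dice [4] and then for general independent variables [5]. The necessity of dice transitivity is quoted from these papers in [12]. We therefore claim no novelty for the condition itself.

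The difficult half is necessity. Trybuła reduces it to an extremal family of discrete distributions (see [6, Lemma 8]). Abels and Vinberg [1] describe the same region through a nilpotent Lie semigroup, and Podobryaev [7] through optimal control. The argument for (∗) in [12] passes through graphs, an integer quadratic program and a limit.

Our proof of necessity has no optimization, induction or approximation step. It rests on the fact that one of three scores is the smallest, and it treats all distributions at once. To the best of our knowledge this argument is new, although we know the proofs in [1,4,5,7,9,10] only in outline. The only external result used in this article is the intermediate value property of atomless measures.

Sections 2 and 3 contain the definitions and compare the two types of transitivity. Section 4 locates an error in the finite sample argument of [12]. The corrected theorem and its entire proof are in Section 5, and Section 6 explains how the criterion can be used.

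## 2. Expected ranking accuracy

Let $\mathbf X_1,\mathbf X_2,\mathbf X_3$ be independent random vectors in a space $\mathcal X$, with class distributions $\mathcal D_1,\mathcal D_2,\mathcal D_3$. A ranking function is a measurable map $f:\mathcal X\to\mathbb R$.

**Definition 2.1.** For $k\ne l$, the expected ranking accuracy of $f$ is

$$A_{kl}(f)=\Pr\{f(\mathbf X_k)<f(\mathbf X_l)\}+\tfrac12\Pr\{f(\mathbf X_k)=f(\mathbf X_l)\}.$$

A triplet $\overline{\mathcal F}=\{f_{12},f_{23},f_{13}\}$ of ranking functions generates the reciprocal relation $Q$ given by $Q_{kl}=A_{kl}(f_{kl})$ and $Q_{lk}=1-Q_{kl}$ for $k<l$, and by $Q_{kk}=1/2$.

**Definition 2.2.** The triplet $\overline{\mathcal F}$ is *ERA ranking representable* on $\mathbf X_1,\mathbf X_2,\mathbf X_3$ if some ranking function $f$ satisfies $A_{kl}(f)=Q_{kl}$ for all $k<l$.

Since $A_{kl}(f)+A_{lk}(f)=1$, the equality then holds for all $k\ne l$.

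The distributions are *mutually singular* if there are disjoint measurable sets $B_1,B_2,B_3$ with $\mathcal D_k(B_k)=1$. We will also use Sierpiński's theorem [8]: if $\mathcal D$ is an atomless probability measure and $0\le s\le\mathcal D(B)$, then $B$ has a measurable subset of measure $s$. Applied repeatedly, it partitions a set of measure one into finitely many parts with any prescribed probabilities.

## 3. Transitivity

### 3.1. Notations

Let $Q$ be a reciprocal relation on $\{1,2,3\}$. Write $\alpha\le\beta\le\gamma$ for the values $Q_{12},Q_{23},Q_{31}$ in increasing order, and put

$$\sigma=\alpha+\beta+\gamma-1.$$

These four numbers do not change under a cyclic relabelling of the classes. Reversing the loop $1\to2\to3\to1$ acts as

$$(\alpha,\beta,\gamma,\sigma)\longmapsto(1-\gamma,\,1-\beta,\,1-\alpha,\,1-\sigma). \tag{2}$$

We state transitivity conditions for distinct indices only, since the instances with a repeated index hold automatically.

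### 3.2. Dice transitivity and ERA transitivity

**Definition 3.1.** (See [2,4].) The relation $Q$ is *dice-transitive* if

$$\alpha\beta\le\sigma\le\beta+\gamma-\beta\gamma. \tag{3}$$

The upper bound can be written as $(1-\gamma)(1-\beta)\le1-\sigma$. Hence the substitution (2) interchanges the two inequalities in (3).

**Definition 3.2.** Given $C:[0,1]^2\to[0,1]$, the relation $Q$ is *$C$-transitive* if $C(Q_{jk},Q_{kl})\le Q_{jl}$ for all distinct $j,k,l$. It is *ERA-transitive* [12] if this holds for

$$C_{\mathbf P0}(a,b)=\begin{cases}0,&a+b\le1,\\ ab,&a+b>1.\end{cases}$$

The following elementary reformulation shows which term is missing from $C_{\mathbf P0}$. It is needed only for the comparison with (∗).

**Proposition 3.3.** *Dice transitivity is equivalent to $C_D$-transitivity, where*

$$C_D(a,b)=\begin{cases}0,&a+b\le1,\\[2pt] \min\left(ab,\dfrac{a+b-1}{\max(a,b)}\right),&a+b>1.\end{cases}$$

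*In particular, ERA transitivity implies dice transitivity.*

**Proof.** The upper bound in (3) says that $\alpha+\beta\gamma\le1$. The numbers $\beta+\alpha\gamma$ and $\gamma+\alpha\beta$ exceed $\alpha+\beta\gamma$ by the nonnegative amounts $(\beta-\alpha)(1-\gamma)$ and $(\gamma-\alpha)(1-\beta)$. So the upper bound holds exactly when at least one of these three numbers is at most 1.

For a loop with values $Q_{jk}=a$, $Q_{kl}=b$ and $Q_{lj}=1-c$, this means

$$ab\le c\qquad\text{or}\qquad a+b-1\le c\max(a,b),$$

which is the inequality $C_D(a,b)\le c$. Applying this to both orientations of the loop proves the equivalence. The last assertion follows from $C_D\le C_{\mathbf P0}$. □

### 3.3. The role of the distributions

**Example 3.4.** On $\mathcal X=\mathbb R$, take $f_{12}=f_{23}=0$ and $f_{13}(x)=x$. In each of the three settings below,

$$Q_{12}=Q_{23}=\tfrac12,\qquad Q_{13}=1.$$

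This relation is ERA-transitive, and hence dice-transitive. Indeed, for $k=2$ the left side of $C_{\mathbf P0}(Q_{jk},Q_{kl})\le Q_{jl}$ is zero. For $k\ne2$, the right side and one of the two arguments equal $1/2$.

- **(a)** Let $\mathcal D_1=\mathcal D_2$ be uniform on $(0,1)$, and let $\mathcal D_3$ be uniform on $(1,2)$. These distributions are atomless. Every $f$ has $A_{13}(f)=A_{23}(f)$, so the triplet is not representable.
- **(b)** Let $\mathcal D_k$ be the point mass at $k$. These distributions are mutually singular. The equations $A_{12}(f)=A_{23}(f)=1/2$ force $f(1)=f(2)=f(3)$, so the triplet is again not representable.
- **(c)** Let $\mathcal D_k$ be uniform on $(k,k+1)$. Give class 1 the score $-1$, class 3 the score $1$, and the two halves of class 2 the scores $-2$ and $2$. This function represents the triplet.

The same relation $Q$ thus arises from both representable and non-representable triplets. Any characterization in terms of $Q$ must therefore restrict the distributions or leave them free to be chosen.

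## 4. AUC ranking representability

This section is not used later. In [12], the conjunctor $C_{\mathbf P0}$ is derived from the finite sample problem. For $n$ objects per class and pairwise AUCs $a$ and $b$, program (15) of that paper minimizes

$$\frac1{n^2}\sum_{i=1}^n(a_i-a_{i-1})\,b_i$$

over integer sequences $0=a_0\le a_1\le\dots\le a_n\le n$ and $n\ge b_1\ge\dots\ge b_n\ge0$ with sums $an^2$ and $bn^2$. Subcase 1 of the proof of (∗) asserts that the most balanced sequences are optimal whenever $\lfloor an\rfloor+\lfloor bn\rfloor>n$.

**Example 4.1.** Take $n=9m$, $a=2/3$ and $b=5/9$, so that this subcase applies. The balanced sequences $a_i=6m$, $b_i=5m$ give the value $10/27$. However, the choice

$$(a_i,b_i)=\begin{cases}(0,\,9m),&1\le i\le3m,\\ (9m,\,3m),&3m<i\le9m\end{cases}$$

has the required sums $54m^2$ and $45m^2$, and gives the smaller value $1/3=C_D(2/3,5/9)$. The gap does not depend on $m$, so it persists in the limit.

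## 5. ERA ranking representability

The heart of the proof is the next inequality. Indices are read modulo 3.

**Proposition 5.1.** *Let $f$ be any ranking function, let the class distributions be arbitrary, and put $q_k=A_{k,k+1}(f)$. There are numbers $p_1,p_2,p_3\ge0$ such that*

$$p_1+p_2+p_3=q_1+q_2+q_3-1, \tag{4}$$

$$q_1q_2q_3\le p_1q_3+p_2q_1+p_3q_2. \tag{5}$$

**Proof.** We break ties at random. Put $S_k=(f(\mathbf X_k),U_k)$, where the $U_k$ are uniform on $[0,1]$ and independent of each other and of the data, and compare these pairs lexicographically. The $S_k$ are independent and almost surely distinct, and $q_k=\Pr\{S_k<S_{k+1}\}$. Define

$$p_k=\Pr\{S_k<S_{k+1}<S_{k+2}\}.$$

Almost surely, either one or two of the inequalities $S_1<S_2$, $S_2<S_3$, $S_3<S_1$ hold. Two hold exactly on the three disjoint events that define the $p_k$. Taking the expected number of valid inequalities gives (4).

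Now let $(S_1',S_2',S_3')$ be an independent copy of $(S_1,S_2,S_3)$. The event

$$E=\{S_1<S_2',\ \ S_2<S_3',\ \ S_3<S_1'\}$$

has probability $q_1q_2q_3$. If $E$ occurs and $S_k$ is the smallest of $S_1,S_2,S_3$, then the event

$$E_k=\{S_k<S_{k+1}<S_{k+2}'\}\cap\{S_{k+2}<S_k'\}$$

occurs as well. The five variables appearing in $E_k$ are independent, so $\Pr(E_k)=p_kq_{k+2}$. The union bound $\Pr(E)\le\sum_k\Pr(E_k)$ is (5). □

Identity (4) is the familiar count behind the triangle inequality for choice probabilities, and independent copies are a standard tool for correlation inequalities. The step we believe to be new is (5). We can now state the corrected theorem.

**Proposition 5.2.** *Let $\overline{\mathcal F}$ be a triplet of bipartite ranking functions on three independent random vectors, and let $Q$ be its relation of expected ranking accuracies.*

1. *If $\overline{\mathcal F}$ is ERA ranking representable, then $Q$ is dice-transitive.*
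2. *If the class distributions are atomless and mutually singular, then the converse holds. In fact, on such distributions every dice-transitive relation on $\{1,2,3\}$ is generated by a single ranking function with at most seven values.*

**Proof.**

**Part 1.** Apply Proposition 5.1 to a representing function $f$, so that $q_1,q_2,q_3$ are $\alpha,\beta,\gamma$ in some order. By (5) and (4),

$$\alpha\beta\gamma\le\gamma\,(p_1+p_2+p_3)=\gamma\sigma.$$

Identity (4) also gives $\gamma\ge1/3$, so we may divide to obtain $\alpha\beta\le\sigma$. Replacing $f$ by $-f$ replaces each $q_k$ by $1-q_k$. This is the substitution (2), so it yields the other inequality in (3).

**Part 2.** Let $Q$ satisfy (3). Two of the three loop values, say $a$ and $b$, satisfy

$$ab\le\sigma\le a+b-ab. \tag{6}$$

Indeed, if $\sigma\le\beta$, take $\alpha$ and $\beta$, and use $\beta\le\alpha+\beta-\alpha\beta$. If $\sigma>\beta$, take $\beta$ and $\gamma$, and use $\beta\gamma\le\beta$.

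Any two edges of the loop are consecutive, and (6) is symmetric in $a$ and $b$. After a cyclic relabelling we may therefore assume that $a=Q_{12}$ and $b=Q_{23}$. Then $Q_{13}=a+b-\sigma$ also lies between $ab$ and $a+b-ab$, so

$$Q_{13}=ab+t(a+b-2ab)\qquad\text{for some }t\in[0,1].$$

Choose disjoint sets $B_k$ with $\mathcal D_k(B_k)=1$. By Sierpiński's theorem, we can define $f$ on each $B_k$ so that the scores have the following probabilities. Elsewhere we set $f=0$.

| score | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $f(\mathbf X_1)$ | $at$ | 0 | $a(1-t)$ | 0 | $(1-a)t$ | 0 | $(1-a)(1-t)$ |
| $f(\mathbf X_2)$ | 0 | 0 | 0 | 1 | 0 | 0 | 0 |
| $f(\mathbf X_3)$ | 0 | $1-b$ | 0 | 0 | 0 | $b$ | 0 |

Different classes tie with probability zero. The table gives $A_{12}(f)=a$ and $A_{23}(f)=b$. Conditioning on $f(\mathbf X_3)$ gives

$$A_{13}(f)=(1-b)\,at+b\,\bigl(a+(1-a)t\bigr)=ab+t(a+b-2ab)=Q_{13}.\qquad\square$$

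Holding one score constant is the classical device behind the extremal examples for three random variables [10]; see also the construction in [11, Lemma 4.1]. Condition (6) reflects the link between dice transitivity and product inequalities studied in [3].

Examples 3.4(a) and (b) show that neither hypothesis of Part 2 can be dropped. These hypotheses do not rescue the necessity of ERA transitivity: spreading each object $i$ of the introductory example uniformly over $(i,i+1)$ leaves (1) unchanged.

One may also read (∗) as leaving the random vectors free to be chosen. That reading is settled as well.

**Corollary 5.3.** *A reciprocal relation on $\{1,2,3\}$ is generated by a single ranking function on some three independent random vectors if and only if it is dice-transitive. ERA transitivity is sufficient for this, but not necessary.*

**Proof.** Necessity of dice transitivity is Part 1 of Proposition 5.2. For sufficiency, apply Part 2 with $\mathcal D_k$ uniform on $(k,k+1)$. The last sentence follows from Proposition 3.3 and from (1). □

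The first sentence of this corollary is the theorem of Trybuła [10] and Suck [9].

## 6. Practical considerations

Checking (3) requires sorting three numbers and evaluating two products. If it fails, no single ranking function has the given accuracies, whatever the distributions. This applies to every triple of classes in a larger problem. It also applies to sample AUCs with ties counted as one half, since empirical distributions are allowed in Proposition 5.1. By contrast, a failure of ERA transitivity does not rule out a single ranking function.

If (3) holds, a single ranking function is guaranteed for atomless, mutually singular classes. For overlapping classes or finite samples, Example 3.4 shows that the three accuracies do not always decide the question.

## 7. Conclusion

ERA transitivity does not characterize ERA ranking representability. For three classes, the strongest necessary condition valid for all distributions is dice transitivity, and it is also sufficient for atomless, mutually singular distributions. Necessity reduces to a union bound on two independent samples, and sufficiency to one table of scores.
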